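# The Price of Differing Upper Bounds in Resilient Capacity Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reservation of capacity in a directed network is $T$-resilient if it can carry $T$ units of flow from $s$ to $t$ whichever single arc fails. When all arcs have the same upper bound, one minimum cost flow is known to give such a reservation at no more than twice the optimal cost. We ask what replaces the factor 2 when the bounds differ.

Let $T$ and the bounds be positive integers, let $\mu$ be the smallest bound, and put $n=\lceil (T+\mu)/\mu\rceil$. We give a polynomial-time combinatorial algorithm that respects every bound and finds an integral $T$-resilient reservation costing at most $\min\{T+1,\,O(n\log n)\}$ times the fractional optimum.

The dependence on $n$ is right up to the logarithm, even for nearly equal bounds. The integrality gap can exceed $n/6$, and under the Strongish Planted Clique Hypothesis no polynomial-time algorithm approximates the integral optimum within a factor $o(n)$.

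## 1 Introduction and Definitions

Brightwell, Oriolo and Shepherd [4, 5] studied the problem of buying capacity in a network, at given per-unit costs, so that a demand of $T$ can be routed after the loss of any one arc. In [5] they imposed upper bounds on the capacities. For a uniform bound they obtained a 2-approximation. For differing bounds they showed that their strategy can be arbitrarily bad, and they left open the search for a replacement.

Their analysis makes frequent use of the number $n=\lceil (T+\mu)/\mu\rceil$, the least number of arc-disjoint paths of capacity $\mu$ that make up a $T$-resilient reservation. This suggests a question. If $\mu$ is merely the *smallest* bound, is there a guarantee that depends on $n$ alone, however large the network and the demand may be? If so, how does it grow?

We show that there is, and that it grows linearly up to a logarithmic factor. A sequence of minimum cost flows gives an integral reservation within a factor $O(n\log n)$ of the fractional optimum, while the integrality gap can be $\Omega(n)$. The same method gives the factor $T+1$.

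We know of no earlier polynomial-time guarantee for differing bounds that is independent of the size of the network. Zhao, Tao and Xiao [12] recently gave an exact algorithm for a model that includes the integral problem, but its running time has an exponent polynomial in $T$. Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [1] obtained the factor $T+1$ for a different problem, in which all capacities are 1 and some arcs cannot fail.

We now fix notation. The network is a digraph $D=(V,A)$ with $m$ arcs, a source $s$, a destination $t$ and non-negative costs $c_a$. An *$(s,t)$-set* is a set of nodes containing $s$ but not $t$. The sets of arcs leaving and entering $S$ are $\delta^+(S)$ and $\delta^-(S)$. An arc lies *inside* $S$ if both its ends are in $S$, and *outside* $S$ if neither is.

For a non-negative vector $x$ on the arcs, write
$$x(S,e)=\sum_{a\in\delta^+(S)-e}x_a .$$
The vector $x$ is *$R$-resilient* if $x(S,e)\ge R$ for every $(s,t)$-set $S$ and every arc $e$. An *$M$-flow* is an $(s,t)$ flow of value $M$, and $x$ *supports* a flow $f$ if $f\le x$.

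We are given a positive integer $T$ and positive integer bounds $\lambda_a$, and we call $x$ *bounded* if $x\le\lambda$. Capacity above $T$ is useless, so we assume $\lambda_a\le T$. We put $\mu=\min_a\lambda_a$ and define $n$ as above. Instances are assumed feasible, which means that $\lambda$ is itself $T$-resilient. Throughout, $x^*$ is a cheapest *fractional* bounded $T$-resilient vector, and $\mathrm{OPT}=cx^*$.

Section 2 supplies a starting reservation. Section 3 proves an extremal theorem on cuts, which is our main tool. In Section 4 we use it to sort the dangerous failures into a few chains, each repaired by one minimum cost flow. Section 5 contains the lower bounds.

## 2 Flow-Reservations

We begin with what a single flow can do. If an $M$-flow puts at most $M-T$ on every arc, then it is $T$-resilient. Under a uniform bound $\mu$, any bounded $(T+\mu)$-flow therefore solves the problem, and this is the strategy of [5]. When the bounds differ, such a flow may not be $T$-resilient, but the capping argument of [5, Proposition 8] still shows that there is a cheap one.

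**Lemma 1** *Let $M$ be an integer with $T<M\le T+\mu$. There is a bounded integral $M$-flow of cost at most $(M/T)\,\mathrm{OPT}$. Every bounded $M$-flow is $(M-T)$-resilient.*

*Proof.* Put $x'_a=\min\{\lambda_a,(M/T)x^*_a\}$, so that $x'\ge x^*$, and let $S$ be an $(s,t)$-set. If some $e\in\delta^+(S)$ has $x'_e=\lambda_e$, then $x'(\delta^+(S))\ge\mu+x^*(S,e)\ge M$. Otherwise $x'(\delta^+(S))=(M/T)\,x^*(\delta^+(S))\ge M$. So $x'$ supports an $M$-flow, and the first statement follows from the integrality of minimum cost flows. The second holds because no bound exceeds $T$. □

We shall also use a naive strategy. For each arc $e$, find a cheapest bounded integral $T$-flow avoiding $e$, and reserve the componentwise maximum of these flows. Each flow costs at most OPT, so the reservation costs at most $m\cdot\mathrm{OPT}$. To do better, we must handle many failures with one flow.

## 3 Cuts for Different Failures

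The minimum cuts associated with different arcs can cross in complicated ways; see Baswana and Bhanja [3]. We show that, among sufficiently many damaging failures, two must have cuts in an orderly position. The proof uses transfer matrices, as in the algebraic network coding of Koetter and Médard [10], and a triangular rank argument in the style of the skew Bollobás inequality [8].

**Theorem 2** *Let $M$ and $\theta$ be positive integers, and let $x$ be an integral vector supporting an $M$-flow. Let $e_1,\dots,e_w$ be distinct arcs, and let $P_i,Q_i$ be $(s,t)$-sets with*
$$x(P_i,e_i)\le M-\theta,\qquad x(Q_i,e_i)\le M-\theta\qquad(1\le i\le w).$$
*If $w\theta>M$, then there are $i\ne j$ such that $e_i$ lies inside $P_j$ and $e_j$ lies outside $Q_i$.*

A network of $w$ parallel arcs of capacity $\theta$ shows that the condition $w\theta>M$ cannot be weakened.

*Proof.* Take an acyclic integral $M$-flow $f\le x$ and decompose it into unit paths, numbered $1,\dots,M$. Let $B_i$ be the set of those paths that use $e_i$. If $S$ is $P_i$ or $Q_i$, then $e_i$ leaves $S$, since $x(\delta^+(S))\ge M$. Moreover $M+f(\delta^-(S))=f(\delta^+(S))\le M-\theta+|B_i|$, so
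$$f(\delta^-(S))\le |B_i|-\theta. \tag{1}$$
As $f$ is acyclic, we may number the arcs $e_i$ so that every path meets those it uses in increasing order.

Let $\Gamma_i$ be the $M\times M$ matrix obtained from the identity by filling the $B_i\times B_i$ block with new indeterminates. We work over the field of rational functions in all these indeterminates, so each $\Gamma_i$ is invertible. Let $K_i$ be the subfield generated by the indeterminates not in $\Gamma_i$. For $i<j$ put
$$\Gamma_{j,i}=\Gamma_{j-1}\cdots\Gamma_{i+1},$$
which is the identity when $j=i+1$. One may think of each path as carrying a signal, with the signals being mixed at each arc $e_k$. Then $\Gamma_{j,i}$ takes the signals just after $e_i$ to those just before $e_j$.

*Claim.* For each $i$ there is an $M\times\theta$ matrix $Y_i$ over $K_i$, of rank $\theta$ and with zero rows outside $B_i$, that has the following property. If $j>i$ and $e_j$ does not lie outside $Q_i$, then the rows of $\Gamma_{j,i}Y_i$ indexed by $B_j$ are zero.

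Call $(p,k,l)$ a *link* if path $p$ uses $e_k$, and $e_l$ is the next of $e_1,\dots,e_w$ that it uses. Call the link *bad* if the part of $p$ after $e_k$, up to and including $e_l$, contains an arc of $\delta^-(Q_i)$. Different links on one path have disjoint parts, so by (1) there are at most $|B_i|-\theta$ bad links.

Consider the vectors $y\in K_i^M$ that vanish outside $B_i$ and satisfy
$$(\Gamma_{l,i}\,y)_p=0\quad\text{for every bad link }(p,k,l)\text{ with }k\ge i.$$
They form a space of dimension at least $\theta$. We take $\theta$ independent vectors from it as the columns of $Y_i$.

For such a $y$, we show by induction on $j>i$ that if $(\Gamma_{j,i}\,y)_p\neq0$ for some $p\in B_j$, then $e_j$ lies outside $Q_i$. The matrix $\Gamma_k$ changes only the coordinates in $B_k$, so $p\in B_k$ for some $k$ with $i\le k<j$. Take the largest such $k$. Then $(p,k,j)$ is a link, and by the choice of $y$ it is not bad.

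The head of $e_k$ is not in $Q_i$. For $k=i$ this holds because $e_i$ leaves $Q_i$. For $k>i$ we have $(\Gamma_k\Gamma_{k,i}\,y)_p=(\Gamma_{j,i}\,y)_p\ne0$, so $\Gamma_{k,i}\,y$ is non-zero somewhere on $B_k$, and induction applies. Since the link is not bad, path $p$ stays out of $Q_i$ from the head of $e_k$ to the head of $e_j$. Hence $e_j$ lies outside $Q_i$. *(End of Claim.)*

Now reverse all arcs, exchange $s$ and $t$, and apply the same argument to the sets $V-P_j$ and the transposed matrices. This gives $M\times\theta$ matrices $Z_j$ over $K_j$, of rank $\theta$ and with zero rows outside $B_j$. If $i<j$ and $e_i$ does not lie inside $P_j$, then the rows of $\Gamma_{j,i}^{\top}Z_j$ indexed by $B_i$ are zero.

Suppose the conclusion of the theorem fails. Then one of these two vanishing properties applies to each pair $i<j$, and so
$$Z_j^{\top}\Gamma_{j,i}Y_i=0\qquad(i<j). \tag{2}$$

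Put $W_i=\Gamma_i\cdots\Gamma_1$, with $W_0$ the identity. Let $L$ be the $w\theta\times w\theta$ matrix whose $(j,i)$ block is $(Z_j^{\top}W_{j-1})(W_i^{-1}Y_i)$. It is the product of a $w\theta\times M$ matrix and an $M\times w\theta$ matrix, so its rank is at most $M$. By (2) it is block triangular, and its diagonal blocks are $Z_i^{\top}\Gamma_i^{-1}Y_i$.

These blocks are non-singular. To see this, restrict $Y_i$ and $Z_i$ to the rows in $B_i$. Both have rank $\theta$, so there is an invertible matrix $X$ over $K_i$ with $Z_i^{\top}XY_i$ equal to the identity. Substituting $X^{-1}$ for the block of indeterminates in $\Gamma_i$ leaves $Y_i$ and $Z_i$ unchanged, and gives $\det(Z_i^{\top}\Gamma_i^{-1}Y_i)$ the value 1. So this determinant is a non-zero rational function.

Thus $L$ has rank $w\theta>M$, a contradiction. □

## 4 Chains of Weak Arcs

We raise the resilience of a reservation in stages, paying for each stage with a fraction of the optimum, as in Goemans et al. [9]. Within a stage we split the violated cuts into families that can be treated exactly. Chekuri and Jain [6] use such a splitting for undirected networks with safe and unsafe edges of unit capacity. Here the capacities are arbitrary, and Theorem 2 controls the number of families.

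We first describe one stage. Let $M>T$ and $1\le h\le d$ be integers. Let $x$ be a bounded integral vector that supports an $M$-flow and is $(T-d)$-resilient. Put
$$R=T-d+h,\qquad \sigma=M-T+d,$$
and assume that $2(h-1)<\sigma$. The aim is to make $x$ $R$-resilient.

For an arc $e$, let $\rho(e)$ be the minimum of $x(S,e)$ over all $(s,t)$-sets $S$. Call $e$ *weak* if $\rho(e)<R$. For a weak arc $e$, let $\mathcal N(e)$ be the family of $(s,t)$-sets $S$ with $x(S,e)<\rho(e)+h$. Such a set has $x(S,e)\le T-d+2(h-1)<M$, so $e$ leaves it. Also, since $\rho(e)\ge T-d$,
$$x(S,e)<R\quad\text{implies that $e$ is weak and } S\in\mathcal N(e). \tag{3}$$

For weak arcs, write $e\prec e'$ if $e$ lies inside every set of $\mathcal N(e')$ and $e'$ lies outside every set of $\mathcal N(e)$. One minimum cut computation decides whether some set of $\mathcal N(e)$ contains a given node, and another decides whether some set omits it. So this relation can be found in polynomial time.

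**Lemma 3** *The relation $\prec$ is a strict partial order.*

*Proof.* It is irreflexive because $e$ leaves the sets of $\mathcal N(e)$.

Suppose $e\prec e'$, $S\in\mathcal N(e)$ and $S'\in\mathcal N(e')$. Then $e$ leaves $S\cap S'$ and $e'$ leaves $S\cup S'$. Subtracting $x_e+x_{e'}$ from the submodular inequality for cuts gives
$$x(S\cap S',e)+x(S\cup S',e')\le x(S,e)+x(S',e').$$
The terms on the left are at least $\rho(e)$ and $\rho(e')$ respectively. Hence $S\cap S'\in\mathcal N(e)$ if $S$ attains $\rho(e)$, and $S\cup S'\in\mathcal N(e')$ if $S'$ attains $\rho(e')$.

Now let $e\prec e'\prec e''$, and let $S'$ attain $\rho(e')$. For any $S''\in\mathcal N(e'')$ we have $S'\cap S''\in\mathcal N(e')$, so $e$ lies inside $S''$. For any $S\in\mathcal N(e)$ we have $S\cup S'\in\mathcal N(e')$, so $e''$ lies outside $S$. Thus $e\prec e''$. □

**Lemma 4** *If $\prec$ has an antichain of size $w$, then $w\,(\sigma-w(h-1))\le M$.*

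*Proof.* Let the antichain be $e_1,\dots,e_w$, and put $\theta=\sigma-w(h-1)$. We may assume $\theta>0$.

For each ordered pair $i\ne j$, choose a witness to $e_i\not\prec e_j$. It is either a set of $\mathcal N(e_j)$ that misses an end of $e_i$, or a set of $\mathcal N(e_i)$ that contains an end of $e_j$. Let $P_j$ be the intersection of a set attaining $\rho(e_j)$ with the witnesses of the first kind for the pairs $(\cdot,j)$. Let $Q_i$ be the union of a set attaining $\rho(e_i)$ with the witnesses of the second kind for the pairs $(i,\cdot)$. By construction, no pair $i\neq j$ has $e_i$ inside $P_j$ and $e_j$ outside $Q_i$.

The function $S\mapsto x(S,e_i)-\rho(e_i)$ is submodular and non-negative on $(s,t)$-sets. Its value on an intersection or a union is therefore at most the sum of its values on the sets involved. Each of $P_i$ and $Q_i$ involves at most $w-1$ witnesses, so $x(P_i,e_i)$ and $x(Q_i,e_i)$ are at most
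$$\rho(e_i)+(w-1)(h-1)\le T-d+w(h-1)=M-\theta .$$
Theorem 2 now gives $w\theta\le M$. □

A chain may be very long, but we can repair all of it within the budget we would allow for a single failure.

**Lemma 5** *Let $C$ be a chain of weak arcs. One minimum cost flow computation finds an integral vector $y^C$, with $x\le y^C\le\lambda$ and $c(y^C-x)\le (h/d)\,\mathrm{OPT}$, such that $y^C(S,e)\ge R$ for all $e\in C$ and $S\in\mathcal N(e)$.*

*Proof.* Let the chain be $e_1\prec\dots\prec e_p$, with $e_i=(u_i,v_i)$, and put $v_0=s$ and $u_{p+1}=t$. Consider the sequence
$$v_0,\ u_1,\ v_1,\ \dots,\ u_p,\ v_p,\ u_{p+1}.$$
Form a network $D_C$ by deleting the arcs of $C$ and adding new arcs of zero cost and unlimited capacity. These go from each term of the sequence to the term before it, and from $v_i$ to $u_{i+1}$ for $0\le i\le p$.

No new arc leaves an $(s,t)$-set $S$ exactly when the terms of the sequence in $S$ form an initial segment ending at some $u_i$ with $1\le i\le p$. In that case $e_i$ is the only arc of $C$ leaving $S$, so under capacities $y$ the cut has capacity $y(S,e_i)$ in $D_C$. It follows that every $R$-resilient vector supports an $R$-flow in $D_C$.

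By the definition of $\prec$, each $S\in\mathcal N(e_i)$ is of this form, with its segment ending at $u_i$. So any $y$ that supports an $R$-flow in $D_C$ satisfies the required cut inequalities.

Let $y^C$ be a cheapest vector between $x$ and $\lambda$ that supports an $R$-flow in $D_C$. Finding it is a minimum cost flow problem, in which each remaining arc $a$ of $D$ offers $x_a$ units free and $\lambda_a-x_a$ further units at cost $c_a$. We may therefore take $y^C$ integral.

To bound its cost, consider
$$z=(1-h/d)\,x+(h/d)\max\{x,x^*\}.$$
This vector lies between $x$ and $\lambda$. It is $R$-resilient, since $(1-h/d)(T-d)+(h/d)T=R$. Hence $y^C$ exists, and $c(y^C-x)\le c(z-x)\le(h/d)\,\mathrm{OPT}$. □

### 4.1 The Algorithm

The algorithm has two parameters: the value $M$ of the starting flow and the step size $h$.

```
CHAINS(M, h)
{
    Let x be a minimum cost bounded integral M-flow
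    For j = ⌈(2T − M)/h⌉ down to 1
        Set d = jh
        Find the weak arcs and the order ≺
        Partition the weak arcs into as few chains as possible
        For each chain C, find the vector y^C of Lemma 5
        Replace x by the componentwise maximum of x and all the y^C
    EndFor
    Output(x)
}
```

**Theorem 6** *A bounded integral $T$-resilient reservation of cost at most*
$$\min\{\,T+1,\ \ 2+2n(1+\ln 4n)\,\}\cdot\mathrm{OPT}$$
*can be found in polynomial time.*

*Proof.* We use two choices of parameters. Both have $T<M\le T+\mu$ and $2(h-1)<M-T$, so the assumption $2(h-1)<\sigma$ holds at every stage.

At the start of stage $j$, the vector $x$ is bounded, integral and $(T-jh)$-resilient, and it supports an $M$-flow. This holds initially by Lemma 1, and it is maintained by (3) and Lemma 5. So the output is $T$-resilient.

Let $w_j$ be the number of chains at stage $j$. By Dilworth's theorem this is the largest size of an antichain, and the partition can be found by bipartite matching. Lemmas 1 and 5 bound the total cost by
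$$\Big(\frac MT+\sum_j\frac{w_j}{j}\Big)\mathrm{OPT}. \tag{4}$$

First take $M=T+1$ and $h=1$. There are $T-1$ stages. At stage $j$ we have $\sigma=j+1$, so Lemma 4 gives $w_j\le (T+1)/(j+1)$. The factor in (4) is then at most
$$\frac{T+1}{T}+\sum_{j=1}^{T-1}\frac{T+1}{j(j+1)}=T+1 .$$

Next take $M=T+\mu$ and $h=\lceil\mu/(4n)\rceil$. There are at most $4n^2$ stages, and at stage $j$ we have $\sigma=\mu+jh$. Suppose there is an antichain of size $w=\lfloor 2M/\sigma\rfloor+1$. Since $M\le n\mu<n\sigma$, we have $w\le 2n$, and so $w(h-1)<\mu/2<\sigma/2$. Then $w(\sigma-w(h-1))>w\sigma/2>M$, contrary to Lemma 4. Hence
$$w_j\le\frac{2M}{\sigma}\le\frac{8n^2}{4n+j}.$$
As $M\le 2T$, the factor in (4) is at most
$$2+2n\sum_{j\ge1}\Big(\frac1j-\frac1{4n+j}\Big)=2+2n\sum_{j=1}^{4n}\frac1j\le 2+2n(1+\ln 4n).$$

Finally, run the first version only if $T<m$, and the second only if $n<m$. Each then takes polynomial time. Run also the naive strategy of Section 2, whose factor $m$ is at least as good as that of any version we skip. Output the cheapest reservation found. □

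Scaling does not change $n$. So the second bound also gives a combinatorial approximation algorithm for the fractional problem with rational $T$ and $\lambda$.

## 5 Lower Bounds

We now show that small differences between the bounds can make $q$ failures behave like $q$ separate demands. The construction adapts the padding arcs used by Cheriyan, Laekhanukit, Naves and Vetta [7] for rooted connectivity.

Let $H$ be a digraph with non-negative arc costs and distinct nodes $s_1,t_1,\dots,s_q,t_q$. Suppose that no arc enters any $s_i$ and no arc leaves any $t_i$. Let $d$ and $b$ be positive integers with $b>qd$.

The instance $D(H,d,b)$ has $T=(3q-1)b$. It consists of $H$, with bound $b$ on every arc, together with new nodes $s,t$ and the following arcs of cost zero for each $i$:

- an arc $(s,s_i)$ with bound $b+d$, and an arc $(s_i,t)$ with bound $b$;
- two arcs $e_i,e_i'$ from $s$ to $t_i$, with bounds $b+qd$ and $b-qd$ respectively;
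- two arcs from $t_i$ to $t$, each with bound $b$;
- for each $j\ne i$, an arc $(s_j,t_i)$ with bound $b$.

Here $\mu=b-qd$, and
$$\frac{T+\mu}{\mu}=3q+\frac{3q^2d-qd}{b-qd}.$$
So $n=3q+1$ whenever $b\ge 3q^2d$. For any $\varepsilon>0$, taking $b$ large enough also makes every bound at most $(1+\varepsilon)\mu$.

**Lemma 7** *A bounded vector $z$ on the arcs of $H$ extends to a bounded $T$-resilient vector if and only if it supports, for each $i$, a flow of value $d$ from $s_i$ to $t_i$ in $H$. In that case we may reserve every new arc up to its bound.*

*Proof.* Suppose the flows exist, and reserve the new arcs in full. For each $i$, send $b$ units along $s,s_i,t$ and $2b$ units along $s,t_i,t$. This flow has value $3qb=T+b$, and only the arcs $e_i$ carry more than $b$. So it suffices to consider the failure of an arc $e_i$, which loses $b+qd$ units.

We recover $d$ units along $s,s_j,t_i,t$ for each $j\ne i$. We recover another $d$ units by going from $s$ to $s_i$, through $H$ to $t_i$, and on to $t$. The resulting flow has value $T$.

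Conversely, suppose some set $U$ of nodes of $H$ contains $s_i$ but not $t_i$, and has $z(\delta_H^+(U))<d$. For $j\ne i$, we may remove $s_j$ from $U$ and add $t_j$ to it without increasing this cut. Put $S=U\cup\{s\}$. The new arcs leaving $S$, other than $e_i$, have bounds summing to
$$(q-1)(b+d)+b+(b-qd)+2(q-1)b=T-d .$$
So every bounded extension $x$ has $x(S,e_i)<T$. □

Both lower bounds use the following choice of $H$. Let $G$ be a graph with a labelling $\pi:V(G)\to\{0,1\}^q$. An edge has *direction $i$* if the labels of its ends differ in coordinate $i$ and nowhere else. The digraph $H(G,\pi)$ has an arc $a_v=(v',v'')$ of cost 1 for each vertex $v$. It also has these arcs of cost zero, for each $i$:

- $(s_i,v')$ whenever $\pi(v)_i=0$;
- $(v'',t_i)$ whenever $\pi(v)_i=1$;
- $(u'',v')$ whenever $uv$ is an edge of direction $i$ with $\pi(u)_i=0$.

Every path from $s_i$ to $t_i$ uses an edge of direction $i$.

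Suppose $G$ contains a copy of the $q$-dimensional cube on which $\pi$ is the usual labelling. Then the cube edges of direction $i$ give $2^{q-1}$ arc-disjoint paths from $s_i$ to $t_i$. For each $i$, these *cube paths* use every arc $a_v$ of the copy exactly once.

### 5.1 The Integrality Gap

**Theorem 8** *For every $q\ge1$ and $\varepsilon>0$, there is an instance with $n=3q+1$ and all bounds at most $(1+\varepsilon)\mu$, in which $\mathrm{OPT}\le2$ but every bounded integral $T$-resilient reservation costs at least $q+1$. The integrality gap therefore exceeds $n/6$.*

*Proof.* Let $G$ be the cube with its usual labelling $\pi$, and take $D(H(G,\pi),1,b)$ with $b$ large. Capacity $2^{1-q}$ on every arc of $H(G,\pi)$ supports a unit flow along the cube paths for each $i$. This costs 2, so $\mathrm{OPT}\le2$ by Lemma 7.

By the same lemma, an integral solution contains a path from $s_i$ to $t_i$ in $H(G,\pi)$ for each $i$. Choose an edge of direction $i$ on this path. A cycle in the cube uses each direction an even number of times, so the $q$ chosen edges form a forest. They therefore have at least $q+1$ ends, and each end $v$ has at least one unit reserved on $a_v$. □

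### 5.2 Hardness of Approximation

The Strongish Planted Clique Hypothesis (SPCH) of Manurangsi, Rubinstein and Schramm [11] concerns the random graph $\mathcal G(N,1/2)$. It asserts that, for some $\delta\in(0,1/2)$, no algorithm running in time $N^{o(\log N)}$ can distinguish this graph from one with a planted clique of size $\lceil N^\delta\rceil$, with error probability at most $1/3$ in each case.

We use two known results.

(a) Assume SPCH. Given a graph $G$ promised to contain a $k$-clique, no algorithm running in time $F(k)\,\mathrm{poly}(|G|)$, for any function $F$, finds $k$ vertices spanning $\binom k2/o(k)$ edges [11, Theorem 2].

(b) Given a set of $N$ elements and an integer $r$, one can construct in time $2^{O(r)}\mathrm{poly}(N)$ a list of maps to $\{1,\dots,r\}$ such that every $r$-element subset is mapped bijectively by some map in the list. See [2].

**Theorem 9** *Assume SPCH and fix $\varepsilon>0$. No polynomial-time algorithm finds a bounded integral $T$-resilient reservation within a factor $o(n)$ of the cheapest one, even on instances with all bounds at most $(1+\varepsilon)\mu$.*

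*Proof.* Suppose an algorithm $\mathcal A$ achieves a factor $g(n)=o(n)$. Let $G$ contain a $k$-clique, and let $q$ be the largest integer with $q2^q\le k/2$. Put $\gamma=g(3q+1)$. Then $\gamma/q\to0$ as $k\to\infty$, and we may assume that $k$ is large enough that $\gamma\le q$.

*Claim.* In any graph $G'$ with a clique on $2^q$ vertices, we can find a non-empty set $U$ of at most $k/2$ vertices that spans at least $q|U|/(2\gamma)$ edges. This takes time $F(k)\,\mathrm{poly}(|G'|)$ for some function $F$.

Put $d=2^{q-1}$, and choose $b$ large in terms of $q$ and $\varepsilon$. Use (b), with $r=2^q$, to list labellings $\pi:V(G')\to\{0,1\}^q$. Run $\mathcal A$ on each feasible instance $D(H(G',\pi),d,b)$.

One labelling is bijective on the clique. For that labelling, the cube paths and Lemma 7 give an integral solution of cost $2^q$. So the cheapest output of $\mathcal A$ costs at most $\gamma2^q$. Let $y_v$ be the capacity that this output reserves on $a_v$.

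By Lemma 7, for each $i$ a flow of value $d$ passes through the edges of direction $i$. An edge $uv$ carries at most $\min\{y_u,y_v\}$ of this flow. Summing over $i$ gives
$$\sum_{uv\in E(G')}\min\{y_u,y_v\}\ge q2^{q-1}.$$
Consider the sets $U_l=\{v:y_v\ge l\}$ for $l=1,2,\dots$. The numbers of edges they span sum to the left-hand side above, while their sizes sum to $\sum_v y_v\le\gamma2^q\le k/2$. One of them is therefore as required. *(End of Claim.)*

Apply the claim to $G$, delete the set found, and repeat while fewer than $k/2$ vertices have been deleted. At each application, more than $k/2\ge 2^q$ vertices of the clique remain.

At the end, between $k/2$ and $k$ vertices have been deleted, and they span at least $kq/(4\gamma)$ edges. Extend them to a set of $k$ vertices. The number of edges it spans is within a factor $2k\gamma/q=o(k)$ of $\binom k2$, contradicting (a). □

Two gaps remain. We do not know whether the logarithm in Theorem 6 is needed. Nor do we know the order of the worst integrality gap as a function of $T$ alone. Theorem 6 bounds it by $T+1$, while taking $b=q+1$ in the proof of Theorem 8 gives instances with gap at least $\sqrt{T/12}$.
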